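\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Compounding Loss Jumps under Repeated Loss Switches\\ in Solving PDEs with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for partial differential equations (PDEs) often change their loss function during training. Wang, Zhang, Zhang and Xu observed that the error jumps when the data loss is replaced by the model loss. We prove that such jumps compound. For infinitely wide networks, alternating between these two losses can make the error unbounded, although they vanish at the same function and each one alone converges. This happens for the one-dimensional Poisson problem with an analytic solution. With a suitable collocation density, it happens for every stable linear PDE and every compact injective tangent kernel. We then determine exactly what a changing loss can cost when its weights stay within a ratio $\Lambda$. Let $\rho=\big((\sqrt\Lambda-1)/(\sqrt\Lambda+1)\big)^2$. For every kernel whose consecutive eigenvalue ratios tend to one, the classical rate $T^{-\nu}$ becomes $T^{\rho-\min(\nu,2-\rho)+o(1)}$ in the worst case, and convergence is guaranteed if and only if $\nu\ge\rho$. The upper bound comes from a monotonicity formula. The same formula shows that holding the loss fixed for a final fraction of the training time restores convergence.
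\end{abstract}

\section{Introduction}

A neural network can learn the solution of a PDE from observed values, through a data loss, or from the equation, through a model loss \cite{raissi}. In practice the loss often changes during training. Networks are pre-trained on data \cite{rohrhofer}, loss terms are rebalanced \cite{wtp,wyp}, and collocation points are reweighted or resampled \cite{mcclenny,wu}. These changes appear safe, since every loss involved vanishes at the exact solution.

Wang, Zhang, Zhang and Xu \cite{source} found that even one change has a cost: the error rises sharply when the data loss is replaced by the model loss. They related this \emph{loss jump} to a departure from the frequency principle \cite{xu}, and suggested adaptive strategies and frequency-dependent weights as possible remedies. Those remedies change the loss again. It is therefore important to know whether a jump is only a transient, or whether successive jumps can build on one another.

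Existing theory does not decide this. For a fixed loss in the kernel regime \cite{jacot}, convergence rates are classical \cite{yao}. Luo and Zhou \cite{luozhou} explain a drift away from a pre-trained solution for discontinuous coefficients, but there the model loss favors a different function. In continual linear regression, unfavorable task orders cause forgetting while the loss stays bounded \cite{evron}. The closest work is that of Hirsch and Pichi \cite{hirsch}, who estimate time-averaged residuals for bounded adaptive weights $A$ and a uniformly positive definite kernel matrix $K$. Their argument uses positivity of $\ip{KAr}{r}$ for residuals $r$. This holds when $K$ and $A$ commute, and all the growth found below comes from its failure in general.

In this work, we first show that alternating between the data loss and the model loss can diverge (Theorems \ref{thm:poisson} and \ref{thm:general}). We then study weights that vary arbitrarily within fixed bounds. We find a quantity that never increases (Theorem \ref{thm:mono}) and derive from it the exact worst-case rate and the exact threshold for convergence (Theorem \ref{thm:rate}). Pointwise weights already attain the growth exponent up to a constant factor (Theorem \ref{thm:pointwise}). Finally, we give a remedy that works for every bounded weighting rule (Corollary \ref{cor:hold}).

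Several of our tools come from elsewhere. Training with changing weights resembles a parabolic equation with rough time dependence, for which small gains of regularity \cite{abes} and counterexamples \cite{fackler,mooney,bmv,niebel} are known. As in \cite{mooney,bmv}, we choose a self-similar solution first and solve for the coefficients afterwards, and we use time reversal. Our monotone quantity is a rescaled Moreau envelope, a familiar Lyapunov function in optimization \cite{davis}. The density in Theorem \ref{thm:general} follows the pattern of extremal martingales for upcrossing inequalities \cite{dubins}.

\section{Training with a Changing Loss Function}

Consider the problem $\mathcal Lu=f$ in a bounded domain $\Omega$, with $\mathcal Bu=g$ on the set $\Gamma$ that carries the boundary and initial conditions. A network $u_\theta$ has error $v=u_\theta-u$ and residual
\[
r=(\mathcal Lu_\theta-f,\ \mathcal Bu_\theta-g)\in\cH=L^2(\Omega)\oplus L^2(\Gamma),\qquad \|r\|^2=\int_\Omega r^2+\gamma\int_\Gamma r^2,
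\]
where $\gamma>0$ is fixed. We call the problem \emph{stable} if it is linear and its solution operator $S:\cH\to L^2(\Omega)$ is bounded and injective. Then $v=Sr$. The Dirichlet problems for the Poisson and heat equations on smooth domains are examples.

\subsection{Data loss and model loss}

The two losses of \cite{source}, in population form, are
\[
L_{\rm data}=\frac12\int_\Omega v^2=\frac12\ip{S^*Sr}{r},\qquad L_{\rm model}=\frac12\ip{wr}{r}.
\]
Here $w$ is the unnormalized collocation density. It is bounded above and below by positive constants and equals $1$ on $\Gamma$. Uniform sampling corresponds to $w=1$.

\subsection{Loss schedules}

A \emph{schedule} is a piecewise norm-continuous family of bounded symmetric operators $A(t)\succeq0$. The loss at time $t$ is $\frac12\ip{A(t)r}{r}$. With $J=D_\theta r$, gradient flow gives
\begin{equation}\label{eq:flow}
\dot r=-KA(t)r,\qquad K=JJ^*.
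\end{equation}
As in the theoretical part of \cite{source}, we work in the infinite-width regime, where $K$ is constant. Only Theorem \ref{thm:mono} also allows $K$ to move. The network starts from the zero function, so $r(0)=-(f,g)$.

We assume that $K$ is compact and injective. For the equations above, this holds for two-layer $\tanh$ networks with Gaussian weights and biases, whose features span a dense subspace of $C^2(\overline\Omega)$ \cite{hornik}.

For a stable problem, either loss alone drives $v$ to zero from any starting point. Under the model loss, $w^{1/2}r$ evolves by $e^{-tw^{1/2}Kw^{1/2}}$, which tends strongly to zero. Under the data loss, $v$ evolves by $e^{-tSKS^*}$ and is orthogonal to $\ker(SKS^*)=\ker S^*$. Hence training also converges after any finite number of switches.

Below, \emph{generic} means belonging to a dense $G_\delta$ set. All proofs are given in the appendix.

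\section{Unbounded Error When Switching Loss Repeatedly}\label{sec:switch}

\subsection{Poisson equation}

We begin with $u''=f$ on $(-1,1)$ and uniform sampling:
\begin{equation}\label{eq:two}
L_{\rm data}=\frac12\int_{-1}^1v^2,\qquad L_{\rm model}=\frac12\int_{-1}^1(v'')^2+\frac\gamma2\big(v(-1)^2+v(1)^2\big).
\end{equation}
The network is the infinite-width limit of the Fourier feature network $N^{-1/2}\sum_{j\le N}a_j\sin(\xi_jx+b_j)$. The frequencies $\xi_j$ are uniform on $[-W,W]$, the phases $b_j$ are uniform on $[0,2\pi]$, and the $a_j$ are trained.

\begin{theorem}[Divergence for an analytic solution]\label{thm:poisson}
For all $W,\gamma>0$, there are a solution $u$, analytic in a neighborhood of $[-1,1]$, and a schedule alternating between the two losses \eqref{eq:two}, such that
\[
\limsup_{t\to\infty}\|u_{\theta(t)}-u\|_{L^2}=\infty.
\]
\end{theorem}

The mechanism is a transfer of error between modes. A model phase cannot remove the high modes of the error, so it cancels their boundary values and slopes with a packet of lower modes. The packet has large coefficients of opposite signs. A data phase then removes part of the packet, which destroys the cancellation and leaves a larger boundary defect. Each cycle at least doubles the defect. A description that assigns a separate decay rate to each frequency cannot show this effect.

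\subsection{General linear equations}

If the collocation density may be nonuniform, no special equation or network is needed.

\begin{theorem}[Divergence for every network]\label{thm:general}
Take any stable problem, any compact injective $K$, and any $\Lambda>9$. There are a fixed measurable density $w:\Omega\to[1,\Lambda]$ and a schedule alternating between $L_{\rm data}$ and $L_{\rm model}$ such that $\limsup_{t\to\infty}\|v(t)\|_{L^2}=\infty$ for generic $(f,g)\in\cH$.
\end{theorem}

\section{Exact Growth Rate for NN with Bounded Loss Weights}

A natural safeguard is to keep all weights within fixed bounds. Fix $\Lambda>1$ and call a schedule \emph{admissible} if $I\preceq A(t)\preceq\Lambda I$ for all $t$. This covers weights on loss terms, pointwise weights, sampling densities and frequency-dependent weights. Our upper bounds hold along each trajectory, so the weights may be produced by any adaptive rule. We scale time so that $\|K\|\le1$, and set
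\begin{equation}\label{eq:rho}
\rho=\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^2,\qquad c=\frac{(\sqrt\Lambda+1)^2}{2}.
\end{equation}

\subsection{A monotonicity formula}

For $\mu>0$, define the regularized loss
\[
E_\mu(r)=\min_h\Big\{\|r+Jh\|^2+\frac{\|h\|^2}{\mu}\Big\}=\ip{(I+\mu K)^{-1}r}{r}.
\]
It measures the part of $r$ that cannot be learned in a time of order $\mu$.

\begin{theorem}[Monotonicity]\label{thm:mono}
Let $\mu(t)=\mu_0-ct$. For every admissible schedule, $\mu(t)^\rho E_{\mu(t)}(r(t))$ is nonincreasing while $\mu(t)>0$. In particular,
\begin{equation}\label{eq:oracle}
\|r(T)\|^2\le2(1+cT)^\rho\,E_{1+cT}(r(0)).
\end{equation}
If $K(t)$ is piecewise $C^1$ and continuous, with $\dot K\succeq-\epsilon(t)(K+\mu_0^{-1}I)$ and $\epsilon\ge0$, the monotonicity holds after multiplication by $\exp(-\int_0^t\epsilon)$.
\end{theorem}

The last statement applies to finite networks and nonlinear PDEs, for which \eqref{eq:flow} is exact with a moving kernel. For finitely many collocation points and a constant kernel with smallest eigenvalue $\lambda_{\min}$, \eqref{eq:oracle} gives $\|r(T)\|^2\le2\lambda_{\min}^{-\rho}\|r(0)\|^2$ at all times.

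\subsection{Worst-case rate and convergence threshold}

For $\nu\ge0$, let $\cH_\nu=K^{\nu/2}\cH$, with norm $|r|_\nu=\|K^{-\nu/2}r\|$. The exponent $\nu$ measures the smoothness of the problem relative to the network. With the fixed weight $A=I$, one has $\|r(T)\|^2\le C_\nu T^{-\nu}|r(0)|_\nu^2$. Define the worst-case loss
\[
\mathcal W_\nu(T)=\sup\big\{\|r(T)\|^2:\ A\text{ admissible},\ |r(0)|_\nu\le1\big\}.
\]

\begin{theorem}[Exact cost of a changing loss]\label{thm:rate}
Suppose that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ of $K$ satisfy $\lambda_{n+1}/\lambda_n\to1$.
\begin{enumerate}
\item[(i)] For every $\nu\ge0$,
\[
\mathcal W_\nu(T)=T^{\,\rho-\min(\nu,\,2-\rho)+o(1)}\qquad(T\to\infty).
\]
\item[(ii)] If $\nu\ge\rho$, then $r(t)\to0$ for every admissible schedule and every $r(0)\in\cH_\nu$.
\item[(iii)] Let $0\le q<\rho-\nu$, and let $S$ be any bounded injective operator on $\cH$. There is an admissible schedule such that $\limsup_{t\to\infty}t^{-q}\|Sr(t)\|^2=\infty$ for generic $r(0)\in\cH_\nu$.
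\end{enumerate}
Part (ii) and the upper bound in (i) need no assumption on the eigenvalue ratios.
\end{theorem}

The assumption holds whenever $\lambda_n\sim Cn^{-s}$, the typical behavior of ReLU-type kernels \cite{velikanov}. The exponent is the same for all such kernels and does not otherwise depend on the equation or the dimension. Taking $S$ to be the solution operator in (iii) shows that the data loss diverges too. The schedules in the lower bounds can be taken piecewise constant, by approximation.

There are three regimes. For $\nu<\rho$, training can diverge polynomially. For $\rho\le\nu\le2-\rho$, it converges but can lose a factor $T^\rho$. For $\nu>2-\rho$, the rate saturates at $T^{-2(1-\rho)}$, however smooth the solution is. Equivalently, for $0<\nu<1$ the largest safe weight ratio is exactly
\[
\Lambda_*(\nu)=\Big(\frac{1+\sqrt\nu}{1-\sqrt\nu}\Big)^2.
\]

\subsection{Pointwise weights}

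The extremal schedule in Theorem \ref{thm:rate} adds to $\|r\|^2$ one weak residual $\ip{r}{\phi_t}^2$ with a moving test function. Pointwise weights, of the kind used in \cite{mcclenny,wu}, produce an exponent of the same order.

\begin{theorem}[Growth under pointwise weights]\label{thm:pointwise}
Let $\cH=L^2(\mathbb R/2\pi\mathbb Z)$, and suppose that $K\sin nx=\lambda_n\sin nx$ with $C_0^{-1}n^{-s}\le\lambda_n\le n^{-s}$ and $s>0$. There is $c_0=c_0(s,C_0)>0$ with the following property. For every $\Lambda>1$, some weights $w(t,x)\in[1,\Lambda]$, piecewise constant in $t$, and some $r(0)\in\cH$ give $\limsup_{t\to\infty}t^{-c_0\rho}\|r(t)\|^2=\infty$.
\end{theorem}

\section{Restoring Convergence by Holding the Loss}

The extremal schedule changes the loss on shorter and shorter time scales as the final time approaches. Forbidding this removes the growth.

\begin{corollary}[Final hold]\label{cor:hold}
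If an admissible schedule is constant on $[T,T+\tau]$, then
\[
\|r(T+\tau)\|^2\le\Lambda\,(1+cT/\tau)^\rho\,E_{\tau+cT}(r(0)).
\]
\end{corollary}

Take $\tau=\kappa T$ with any fixed $\kappa>0$. The right side then tends to zero for every $r(0)\in\cH$. It is $O(T^{-\nu})$ when $r(0)\in\cH_\nu$ and $\nu\le1$. Thus the weights may do anything within their bounds before time $T$, and the rate of fixed-loss training is still attained.

\section{Discussion}

Loss jumps can accumulate without bound. Neither a common minimizer nor bounded weights prevent this, even when the weight ratio is close to one. For bounded weights the worst case is governed by the single exponent $\rho$, and it is avoided by ending training on a fixed loss.

Our lower bounds concern gradient flow with a constant kernel and population losses. Their schedules are designed to be unfavorable, and those of Section \ref{sec:switch} contain very long phases. We do not claim that a particular adaptive rule produces them. It remains open whether Theorem \ref{thm:poisson} holds for $\tanh$ networks with uniform sampling, and what the exact exponent is for pointwise weights.

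\appendix

\section{From Finite Schedules to One Trajectory}

For a schedule $\pi$ of finite duration $T_\pi$, let $\Phi_\pi$ denote its propagator.

\begin{lemma}[Concatenation]\label{lem:concat}
Let $\iota:X\to Y$ be a bounded operator between Banach spaces, and let $q\ge0$. Consider a family of finite schedules whose generators are uniformly bounded on $X$. If $\sup_\pi(1+T_\pi)^{-q}\|\iota\Phi_\pi\|=\infty$, then some infinite concatenation of them satisfies $\limsup_{t\to\infty}t^{-q}\|\iota\Phi(t)x\|=\infty$ for generic $x\in X$.
\end{lemma}

\begin{proof}
Suppose an initial segment of duration $T$ has been chosen. Its propagator $\Psi$ is invertible on $X$, so $\|\iota\Phi_\pi\Psi\|\ge\|\iota\Phi_\pi\|/\|\Psi^{-1}\|$. Also $1+T+T_\pi\le(1+T)(1+T_\pi)$. We can therefore append schedules so that $(1+t_j)^{-q}\|\iota\Phi(t_j)\|\ge j$ at the end $t_j$ of the $j$th one. The bound on the generators forces $t_j\to\infty$. Now apply the Banach--Steinhaus theorem.
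\end{proof}

\section{Proof of Theorem \ref{thm:poisson}}

Both flows preserve even functions, and we work only with these. In this section $\ip{\cdot}{\cdot}$ is the $L^2(-1,1)$ product, and constants may depend on $W$ and $\gamma$. Put
\[
Fh(x)=\int_{-1}^1\cos(Wxy)h(y)\,dy,\qquad \ip{f}{g}_{\rm m}=\int_{-1}^1f''g''+2\gamma f(1)g(1).
\]
The norm $\|\cdot\|_{\rm m}$ is equivalent to the $H^2$ norm. After a constant rescaling of time, the data flow of $v$ is $e^{-tF^2}$. The model flow is $e^{-tFF^\dagger}$, where $F^\dagger$ is the adjoint of $F:L^2\to(H^2,\|\cdot\|_{\rm m})$.

\paragraph{Eigenfunctions.} We use the following facts about the even prolate spheroidal functions $\psi_0,\psi_1,\dots$ \cite{orx,bonami}. They form an orthonormal basis, and $F\psi_k=\pm s_k\psi_k$ with $s_0>s_1>\cdots>0$. They solve
\begin{equation}\label{eq:prolate}
((1-x^2)\psi_k')'+(\chi_k-W^2x^2)\psi_k=0,\qquad|\chi_k-2k(2k+1)|\le W^2.
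\end{equation}
Finally, $\psi_k(1)\ne0$ and $\|\psi_k-(2k+\frac12)^{1/2}P_{2k}\|_\infty\to0$, where $P_l$ is the Legendre polynomial. In particular $|\psi_k(1)|\asymp\|\psi_k\|_\infty\asymp(1+k)^{1/2}$.

By \eqref{eq:prolate}, $(1+x)\psi_k'(x)$ is the mean of $(\chi_k-W^2y^2)\psi_k(y)$ over $[x,1]$. Using this on $[0,1]$, we obtain
\[
\|\psi_k\|_{C^j}\le C_j(1+k)^{2j+1/2},\qquad \psi_k'(1)=\eta_k\psi_k(1),\qquad\eta_k=\tfrac12(\chi_k-W^2).
\]
Set $\eta_{-1}=0$ and $d_k=\eta_k-\eta_{k-1}=4k+O(1)$. Differentiating $F\psi_k=\pm s_k\psi_k$ twice gives $|\ip{\psi_k''}{\psi_j}|\le W^2s_j/s_k$. Green's formula gives
\[
|\ip{\psi_{k+1}''}{\psi_k}-\ip{\psi_k''}{\psi_{k+1}}|=2|d_{k+1}\psi_k(1)\psi_{k+1}(1)|\asymp k^2
\]
for large $k$. Hence
\begin{equation}\label{eq:gap}
s_{k+1}/s_k\le C(1+k)^{-2}.
\end{equation}

Let $e_k=\psi_k/\psi_k(1)$. For $v=\sum_kc_k(v)e_k$, define
\[
\|v\|_*=\sum_k(1+k)^4|c_k|,\qquad Z_j(v)=\sum_{k\ge j}c_k,\qquad G_i(v)=\sum_{j\ge i}d_jZ_j=\sum_{k\ge i}(\eta_k-\eta_{i-1})c_k.
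\]
Then $\|v\|_{C^2}\le C\|v\|_*$, $Z_0(v)=v(1)$ and $G_0(v)=v'(1)$. Fix $D=15$.

\begin{lemma}[One model phase]\label{lem:model}
Let $m$ be large and $\|v\|_*<\infty$. The result $\tilde v$ of a model phase of duration $s_m^{-2}$ satisfies
\[
\sum_{k\ge m+D}(1+k)^4|c_k(\tilde v)-c_k(v)|+|\tilde v'(1)|+\max_{j\le m-D}|Z_j(\tilde v)|\le m^{-10}\|v\|_*.
\]
\end{lemma}

\begin{proof}
Normalize $\|v\|_{\rm m}=1$. The spectral theorem gives $\|\tilde v\|_{\rm m}\le1$, $\|F^\dagger\tilde v\|_{L^2}\le s_m$, and $\tilde v-v=Fh$ with $\|h\|_{L^2}\le s_m^{-1}$. Therefore
\begin{equation}\label{eq:twobounds}
|\ip{\tilde v-v}{\psi_k}|\le s_k/s_m,\qquad|\ip{\tilde v}{\psi_k}_{\rm m}|\le\min\{s_m/s_k,\ C(1+k)^5\}.
\end{equation}
Let $z$ be one of the functions
\[
1,\qquad x^2,\qquad z_\xi=\xi^{-4}\big(\cos\xi x-1+\tfrac12\xi^2x^2\big)\quad(0<\xi\le W).
\]
We have $\ip{\cos\xi x}{\psi_k}=\pm s_k\psi_k(\xi/W)$. Taylor's formula at $\xi=0$ thus gives $|\ip{z}{\psi_k}|\le Cs_k\|\psi_k\|_{C^4}\le Cs_k(1+k)^9$, uniformly in $\xi$. The expansion of $z$ converges in $C^2$, and \eqref{eq:gap} and \eqref{eq:twobounds} yield $|\ip{\tilde v}{z}_{\rm m}|\le Cm^{14}s_m$. On the other hand,
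\begin{gather*}
\ip{\tilde v}{1}_{\rm m}=2\gamma\tilde v(1),\qquad\ip{\tilde v}{x^2-1}_{\rm m}=4\tilde v'(1),\\
\ip{\tilde v}{z_\xi}_{\rm m}=\ip{\tilde v}{\cos\xi x}+O(|\tilde v(1)|+|\tilde v'(1)|).
\end{gather*}
So $|\tilde v(1)|+|\tilde v'(1)|+\|F\tilde v\|_\infty\le Cm^{14}s_m$, which decays faster than any power of $m$. It follows that $|c_k(\tilde v)|\le Cm^{15}s_m/s_k$ for $k\le m$. By \eqref{eq:gap}, $Z_j(\tilde v)=\tilde v(1)-\sum_{k<j}c_k(\tilde v)=O(m^{16-2D})$ for $j\le m-D$. The first sum in the lemma is $O(m^{5-2D})$ by \eqref{eq:gap} and \eqref{eq:twobounds}.
\end{proof}

Let $n$ be large and $g=120D$. Say that $v$ is in \emph{state} $(M,\sigma)$, with $\sigma>0$, if $\|v\|_*\le n^6\sigma$ and the numbers $Z_0(v),\dots,Z_M(v)$ all have the same sign and modulus at least $\sigma$.

\begin{lemma}[One cycle]\label{lem:cycle}
Let $v$ be in state $(M,\sigma)$ with $n/2\le M\le n$. A suitable model phase followed by a suitable data phase brings it to a state $(M',\sigma')$ with $M-g-2D\le M'\le M$ and $\sigma'\ge2\sigma$.
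\end{lemma}

\begin{proof}
All error terms below are uniform as $n\to\infty$. We have $|d_j|\le5n$ for $j\le n$, and $d_j\ge n$ for $j\ge n/3$. Hence $|G_{M-g}(v)-G_M(v)|\ge gn\sigma$. Choose $i\in\{M-g,M\}$ with $|G_i(v)|\ge gn\sigma/2$, and apply Lemma \ref{lem:model} with $m=i-D$. It gives
\[
G_i(\tilde v)=G_i(v)+o(\sigma),\qquad G_0(\tilde v)=o(\sigma),\qquad\sum_{j\le i-2D}d_jZ_j(\tilde v)=o(\sigma).
\]
Therefore $|\sum_{i-2D<j<i}d_jZ_j(\tilde v)|\ge gn\sigma/3$, and
\[
\Sigma:=\max_{j\le i}|Z_j(\tilde v)|\ge\frac{g\sigma}{30D}=4\sigma.
\]
By Lemma \ref{lem:model}, the maximum is attained at some $M'\in(i-2D,i]$. For $k<i$ we have $|c_k(\tilde v)|\le2\Sigma$, so
\[
\|\tilde v\|_*\le2n^5\Sigma+(1+o(1))n^6\sigma\le n^6\Sigma/2.
\]

Now run a data phase of duration $n/s_{M'-1}^2$. It does not increase $\|\cdot\|_*$. It multiplies $c_k$ by at most $e^{-n}$ for $k<M'$, and by $1-O(n^{-3})$ for $k\ge M'$, by \eqref{eq:gap}. Since $\sum_{k\ge M'}|c_k(\tilde v)|=O(n^2\Sigma)$, every $Z_j$ with $j\le M'$ becomes $Z_{M'}(\tilde v)+o(\Sigma)$. We have reached the state $(M',\Sigma/2)$.
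\end{proof}

The function $e_n$ is in state $(n,1)$, and Lemma \ref{lem:cycle} can be applied $\lfloor n/(2g+4D)\rfloor$ times. In the final state,
\[
\sigma\le\sum_{k\le n^2}|c_k|+n^{-8}\|v\|_*\le Cn^2\|v\|_{L^2}+n^{-2}\sigma.
\]
So there are $\kappa>0$ and alternating schedules $\pi_n$ with $\|\Phi_{\pi_n}e_n\|_{L^2}\ge e^{\kappa n}$ for large $n$.

Choose $R>1$ with $R^2<e^\kappa$. Consider the ellipse with foci $\pm1$ whose semi-axes sum to $R$. Let $X$ be the space of even bounded holomorphic functions inside it that are real on $[-1,1]$, with the supremum norm. Both generators map $X$ boundedly into $F(L^2)\subset X$.

Let $\tau_j$ be the $L^2$ norm of the part of $\psi_n$ in Legendre degrees at least $2j$. Projecting \eqref{eq:prolate} onto these degrees gives $(2j(2j+1)-\chi_n)\tau_j\le W^2\tau_{j-1}$. Thus $\tau_j\le(C/n)\tau_{j-1}$ for $j>n$. Since $|P_l|\le R^l$ in the ellipse, $\|e_n\|_X\le C_RR^{2n}$. Hence $\|\Phi_{\pi_n}\|_{X\to L^2}\to\infty$. Lemma \ref{lem:concat} proves the theorem for generic $u=-v(0)\in X$. \qed

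\section{Proof of Theorem \ref{thm:general}}

Put $B=S^*S$. As $S$ is injective, we can fix $p_0=S^*\varphi$ that is not identically zero on $\Omega$. For a finite alternating schedule $\pi$, let $p_\pi$ be the final value of the solution of
\[
\dot p=-A(t)Kp,\qquad p(0)=p_0.
\]
Then $p_\pi=(S\Phi)^*\varphi$, where $\Phi$ is the propagator of \eqref{eq:flow} for the reversed schedule. By Lemma \ref{lem:concat}, it suffices to find $w$ with $\sup_\pi\|p_\pi\|=\infty$. Suppose, to the contrary, that this supremum is finite for every $w:\Omega\to[1,\Lambda]$.

Write $p=\alpha+w\beta$, starting from $(\alpha,\beta)=(p_0,0)$. In data phases let $(\dot\alpha,\dot\beta)=(-BKp,0)$, and in model phases let $(\dot\alpha,\dot\beta)=(0,-Kp)$. We need three facts.

\begin{enumerate}
\item[(a)] For fixed $\pi$, the final pair $(\alpha,\beta)$ is norm-continuous under weak-$*$ convergence of $w$. Indeed, $w_n\rightharpoonup w$ implies $Kw_n\to Kw$ strongly, because $K$ is compact. The bounded generators, and hence their exponentials, converge strongly.
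\item[(b)] In a model phase of length $t\to\infty$, we have $p\to0$, because $e^{-twK}=w^{1/2}e^{-tw^{1/2}Kw^{1/2}}w^{-1/2}$. Thus $\beta\to-\alpha/w$ in norm.
\item[(c)] In a data phase, $K^{1/2}p$ evolves by $e^{-tK^{1/2}BK^{1/2}}$ and tends to zero. By our supposition $p$ is bounded, so $p\rightharpoonup0$. Thus $\alpha\rightharpoonup-w\beta$, and $\liminf\int_E\alpha^2\ge\int_Ew^2\beta^2$ for every measurable $E\subset\Omega$.
\end{enumerate}

The function $\zeta(x)=x^2(\Lambda-x)/(x-1)$ has logarithmic derivative $\frac16-\frac1{\Lambda-3}>0$ at $x=3$. So we can choose $1<a<b<\Lambda$ and $1<G<\zeta(b)/\zeta(a)$.

We construct schedules $\pi_k$, decreasing sets $E_k$, and densities $w_k$ that equal $b$ on $E_k$ and take values in $\{1,\Lambda\}$ elsewhere. Let $m_k=\int_{E_k}\beta^2$, computed with $\pi_k$ and $w_k$. Start with $E_0=\Omega$ and one long model phase, so that $m_0>0$ by (b). The inductive step has four parts.

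\begin{enumerate}
\item Append a long data phase. By (c), $\int_{E_k}\alpha^2$ is at least $b^2m_k$, up to an arbitrarily small error.
\item Choose $E'\subset E_k$ whose indicator is weak-$*$ close to $\frac{\Lambda-b}{\Lambda-a}1_{E_k}$, by intersecting $E_k$ with fine stripes. Change the density to $a$ on $E'$ and to $\Lambda$ on $E_k\setminus E'$. The local mean remains $b$, so this change is weak-$*$ small. By (a), $\int_{E'}\alpha^2$ is close to $\frac{\Lambda-b}{\Lambda-a}$ times the integral in part 1.
\item Append a long model phase. By (b), $\int_{E'}\beta^2$ is close to $a^{-2}\int_{E'}\alpha^2$.
\item Choose $E_{k+1}\subset E'$ whose indicator is weak-$*$ close to $\frac{a-1}{b-1}1_{E'}$. Change the density to $b$ on $E_{k+1}$ and to $1$ on $E'\setminus E_{k+1}$. This change is again weak-$*$ small, and $m_{k+1}$ is close to $\frac{a-1}{b-1}$ times the integral in part 3.
\end{enumerate}

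The four factors multiply to $\zeta(b)/\zeta(a)$. We can therefore arrange that $m_{k+1}\ge Gm_k$ and $|E_k|\to0$. Then $w_k$ converges almost everywhere to a density $w_\infty$ with values in $\{1,\Lambda\}$.

For any density $w$, compute $(\alpha,\beta)$ with $\pi_j$ and $w$, and set
\[
Q_j(w)=\int_{E_j}\big[(\alpha+w\beta)^2+(w-1)(\Lambda-w)\beta^2\big].
\]
The terms in $w^2$ cancel, so $Q_j$ is weak-$*$ continuous by (a). Also $Q_j(w_j)\ge2\kappa m_j$, where $2\kappa=(b-1)(\Lambda-b)$. Each later change of density can be taken so small that the finitely many existing inequalities $Q_j>\kappa m_j$ persist. For the density $w_\infty$ this gives
\[
\|p_{\pi_j}\|^2\ge Q_j(w_\infty)\ge\kappa G^jm_0\to\infty,
\]
a contradiction. \qed

\section{Proofs of Theorem \ref{thm:mono} and Corollary \ref{cor:hold}}

The constants \eqref{eq:rho} satisfy
\begin{equation}\label{eq:const}
c(1+\rho)=\Lambda+1,\qquad2c\sqrt\rho=\Lambda-1,\qquad c(1-\rho)=2\sqrt\Lambda.
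\end{equation}
Put $z=(I+\mu K)^{-1}r$ and $y=r-z=\mu Kz$. Then $E=E_\mu(r)=\ip{r-y}{r}$. For constant $K$,
\[
\mu\dot E=2\mu\ip{z}{\dot r}+c\mu\ip{Kz}{z}=-2\ip{y}{Ar}+c\ip{y}{r-y}.
\]
Admissibility means $\|(\Lambda+1)I-2A\|\le\Lambda-1$. By \eqref{eq:const},
\begin{align*}
\mu^{1-\rho}\frac{d}{dt}(\mu^\rho E)=\mu\dot E-c\rho E
&=-c\|y\|^2-c\rho\|r\|^2+\ip{y}{((\Lambda+1)I-2A)r}\\
&\le-c\big(\|y\|-\sqrt\rho\,\|r\|\big)^2\le0.
\end{align*}
A moving kernel adds to $\dot E$ the term $-\mu\ip{\dot Kz}{z}\le\epsilon(\mu\ip{Kz}{z}+\|z\|^2)=\epsilon E$. This proves both monotonicity statements. For constant $K$ and every $\mu>0$, we obtain
\begin{equation}\label{eq:transfer}
E_\mu(r(T))\le(1+cT/\mu)^\rho E_{\mu+cT}(r(0)).
\end{equation}
Taking $\mu=1$ and using $\|r\|^2\le2E_1(r)$ gives \eqref{eq:oracle}.

For the corollary, let $A$ be the final weight and $r=r(T)$. Since $e^{-2x}\le(1+x)^{-1}$ for $x\ge0$,
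\[
\|r(T+\tau)\|^2\le\|e^{-\tau A^{1/2}KA^{1/2}}A^{1/2}r\|^2\le\ip{(A^{-1}+\tau K)^{-1}r}{r}\le\Lambda E_\tau(r).
\]
Now apply \eqref{eq:transfer} with $\mu=\tau$. \qed

\section{Proof of Theorem \ref{thm:rate}}

For a schedule on $[0,T]$, let $U$ be the propagator of $\dot h=-K^{1/2}A(t)K^{1/2}h$. Then $\Phi K^{1/2}=K^{1/2}U$. The generator is symmetric, so $U^*$ is the corresponding propagator for the reversed schedule.

\paragraph{Upper bound for $\nu\le1$, and part (ii).} Since $x^\nu\le1+x$, we have $E_\mu(r)\le\mu^{-\nu}|r|_\nu^2$. So \eqref{eq:oracle} gives
\begin{equation}\label{eq:small}
\mathcal W_\nu(T)\le2(1+cT)^{\rho-\nu}.
\end{equation}
If $r(0)\in\cH_\rho$, dominated convergence gives $\mu^\rho E_\mu(r(0))\to0$ as $\mu\to\infty$. This proves (ii).

\paragraph{Upper bound for $\nu>1$.} First let $1<\nu<2$, and put $\alpha=2-\nu$. For $0<\lambda\le1$, integration over $[1/\lambda,2/\lambda]$ shows that
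\[
\lambda^{-\alpha}\le C\int_1^\infty\frac{\mu^{\alpha-1}}{1+\mu\lambda}\,d\mu.
\]
Apply \eqref{eq:transfer} to the reversed schedule, started from $K^{1/2}h$ with $\|h\|=1$. We get
\[
\|K^{(1-\alpha)/2}U^*h\|^2\le C\int_1^\infty\mu^{\alpha-1}E_\mu(K^{1/2}U^*h)\,d\mu
\le C\int_1^\infty\mu^{\alpha-1-\rho}(\mu+cT)^{\rho-1}d\mu.
\]
The last integral is $O(T^{\max(\alpha,\rho)-1})$, with an extra factor $\log T$ if $\alpha=\rho$. Taking adjoints gives the same bound for $\|UK^{(\nu-1)/2}\|^2$. In other words,
\[
|r(T)|_1^2\le T^{1-\min(\nu,2-\rho)+o(1)}|r(0)|_\nu^2.
\]
Use this on the first half of the time interval, and \eqref{eq:small} with $\nu=1$ on the second half. This proves the upper bound for $\nu<2$. The case $\nu\ge2$ follows because $\mathcal W_\nu$ is nonincreasing in $\nu$.

\paragraph{A self-similar trajectory.} Fix $0<\sigma<\rho$, and define
\[
Y(s)=(1+cs)e^{-\sqrt\Lambda s},\qquad H=(Y'-Y)(\Lambda Y-Y').
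\]
Since $c=\frac{\Lambda+1}2+\sqrt\Lambda$, we have $Y'-\frac{\Lambda+1}2Y=-c^2se^{-\sqrt\Lambda s}$. With \eqref{eq:const}, this gives $H(s)=c^2[\rho(1+cs)^2-c^2s^2]e^{-2\sqrt\Lambda s}$ and
\begin{equation}\label{eq:positive}
\int_0^\infty H(s)s^{\sigma-1}ds=\frac{c^2\,\Gamma(\sigma)}{(2\sqrt\Lambda)^\sigma}\cdot\frac{(\rho-\sigma)(1-\rho+\sigma)}{1-\rho}>0.
\end{equation}
Let $\phi_n$ be orthonormal eigenvectors of $K$. For a small $\varepsilon>0$, put
\[
\psi_T=\sum_{\lambda_n\ge\varepsilon/T}(\lambda_n^\sigma-\lambda_{n+1}^\sigma)^{1/2}\phi_n.
\]
For $0<\tau\le T$,
\[
\tau^\sigma\ip{H(\tau K)\psi_T}{\psi_T}=\sum_{\lambda_n\ge\varepsilon/T}H(\tau\lambda_n)\big[(\tau\lambda_n)^\sigma-(\tau\lambda_{n+1})^\sigma\big].
\]
Extending the sum to all $n$ changes it by at most $\|H\|_\infty\varepsilon^\sigma$. The full sum is the integral, against $d(s^\sigma)$, of the step function equal to $H(\tau\lambda_n)$ on $(\tau\lambda_{n+1},\tau\lambda_n]$. This step function is dominated by $Ce^{-s}$. It tends pointwise to $H$ as $\tau\to\infty$, because $\lambda_{n+1}/\lambda_n\to1$. By \eqref{eq:positive}, there are therefore $\varepsilon$ and $\tau_0$, independent of $T$, such that
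\begin{equation}\label{eq:sector}
\ip{H(\tau K)\psi_T}{\psi_T}>0\qquad(\tau_0\le\tau\le T).
\end{equation}

For $0\le t\le T-\tau_0$, define
\[
r(t)=Y((T-t)K)\psi_T,\qquad k(t)=(Y'-Y)((T-t)K)\psi_T.
\]
Then $\dot r=-K(r+k)$, and \eqref{eq:sector} says that $\|k\|^2<(\Lambda-1)\ip{k}{r}$. Hence
\[
A(t)=I+\frac{k\otimes k}{\ip{k}{r}}
\]
is admissible and satisfies $Ar=r+k$. So $r$ solves \eqref{eq:flow}. Continue with $A=I$ up to time $T$.

The same domination argument, applied to $Y^2$, gives $\|r(0)\|^2\le CT^{-\sigma}$. Only eigenvalues at least $\varepsilon/T$ occur in $r(0)$. Thus, for every $\nu\ge0$,
\begin{equation}\label{eq:ends}
|r(0)|_\nu^2\le CT^{\nu-\sigma},\qquad r(T)\to r_\infty:=e^{-\tau_0K}Y(\tau_0K)\psi_\infty\ne0\quad(T\to\infty),
\end{equation}
where $\psi_\infty$ is the untruncated sum.

\paragraph{Lower bounds, and part (iii).} By \eqref{eq:ends}, $\mathcal W_\nu(T)\ge C^{-1}T^{\sigma-\nu}$ for large $T$. Since $Sr_\infty\ne0$, the same lower bound holds for the squared norm of $S\Phi$ on $\cH_\nu$. For $\nu<\rho$, the generators $KA$ have norm at most $\Lambda$ on $\cH_\nu$. Choosing $\sigma>q+\nu$ and applying Lemma \ref{lem:concat} with exponent $q/2$ proves (iii).

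It remains to prove saturation. Fix $n$ with $\ip{r_\infty}{\phi_n}\ne0$. Since $|\ip{r(T)}{\phi_n}|\le|r(0)|_1\|U^*\phi_n\|$, \eqref{eq:ends} gives $\|U^*\phi_n\|^2\ge C^{-1}T^{\sigma-1}$. Start now from $K^{1/2}\phi_n$, which lies in every $\cH_\nu$. Run the reversed schedule and then the original one. At time $2T$,
\[
\ip{r(2T)}{\phi_n}=\lambda_n^{1/2}\ip{UU^*\phi_n}{\phi_n}\ge C^{-1}T^{\sigma-1}.
\]
Hence $\mathcal W_\nu(2T)\ge C^{-1}T^{2\sigma-2}$. Letting $\sigma\uparrow\rho$ in the two lower bounds completes (i). \qed

\section{Proof of Theorem \ref{thm:pointwise}}

We use the normalized measure on the circle. Constants depend only on $s$ and $C_0$. Let $\delta_0$ be a small constant, and let $R\ge3$ be an integer with $R^{-s}\le\delta_0$. Put $\delta=\min\{\delta_0,\frac{\Lambda-1}{\Lambda+1}\}$, so that $\delta^2\ge\delta_0^2\rho$. After rescaling time, we may use weights in $[1-\delta,1+\delta]$.

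Fix $N$, and let $n_k=R^{N-k}$ for $0\le k\le N$. Let $V_k$ be the space of odd $2\pi/n_k$-periodic functions, with $V_{-1}=0$. Let $Q_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$. Start from $r_0=\sin n_0x$. Stage $k\ge1$ takes $r_{k-1}$ to $r_k$, using
\[
w_k=1+\delta\,\mathrm{sign}(r_{k-1})\sin n_kx\qquad\text{for a time }t_k=1/\lambda_{n_k}.
\]
This weight is even and $2\pi/n_k$-periodic, so the flow stays in $V_k$. For $j\le k$ we have
\begin{equation}\label{eq:bands}
t_k\|KQ_j\|\le C_0\delta_0^{k-j}.
\end{equation}
In particular $t_k\|Kw_kr_{k-1}\|\le C\delta_0\|r_{k-1}\|$. Gronwall's inequality gives $\|r-r_{k-1}\|\le C\delta_0\|r_{k-1}\|$ throughout stage $k$. Hence $\|r\|\le2\|r_{k-1}\|$ during that stage.

The component $Q_kr$ starts stage $k$ at zero and satisfies
\[
\frac d{dt}Q_kr=-KQ_kr-\delta KQ_k\big(|r_{k-1}|\sin n_kx\big)-KQ_k(w_k-1)(r-r_{k-1}).
\]
The function $|r_{k-1}|\sin n_kx$ equals $\|r_{k-1}\|_{L^1}\sin n_kx$ plus frequencies at least $(R-1)n_k$. On those frequencies $t_kK$ has norm at most $C\delta_0$. Put $\alpha_k=-(1-e^{-1})\delta\|r_{k-1}\|_{L^1}$. Duhamel's formula gives, for $l=k$,
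\begin{equation}\label{eq:component}
\|Q_kr_l-\alpha_k\sin n_kx\|\le C\delta_0\delta\|r_{k-1}\|.
\end{equation}
By \eqref{eq:bands}, all later stages together change $Q_kr$ by at most
\[
C\sum_{l>k}\delta_0^{l-k}\big(\|Q_kr_k\|+2^{l-k+1}\delta\|r_{k-1}\|\big)\le C\delta_0\delta\|r_{k-1}\|.
\]
So \eqref{eq:component} holds for all $l\ge k$. The same estimate gives $\|Q_0r_l-\alpha_0\sin n_0x\|\le C\delta_0$, with $\alpha_0=1$.

Let $X_l=\sum_{k\le l}\alpha_k\sin n_kx$. Zygmund's inequality for lacunary series \cite{zygmund} states that $\|X_l\|_{L^1}\ge c_1\|X_l\|$, with an absolute constant $c_1\in(0,1]$. We prove by induction that $\|r_l\|_{L^1}\ge\frac{c_1}3\|r_l\|$. If this holds for all smaller indices, then \eqref{eq:component} gives $\|Q_k(r_l-X_l)\|\le C\delta_0|\alpha_k|$ for all $k\le l$. By orthogonality, and for $\delta_0$ small enough,
\[
\|r_l-X_l\|\le C\delta_0\|X_l\|\le\tfrac{c_1}2\|X_l\|.
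\]
Therefore $\|r_l\|_{L^1}\ge\frac{c_1}2\|X_l\|\ge\frac{c_1}3\|r_l\|$, which closes the induction.

It follows that $\|X_{l+1}\|^2=\|X_l\|^2+\frac12\alpha_{l+1}^2\ge(1+c_2\delta^2)\|X_l\|^2$ for an absolute constant $c_2>0$. Hence $\|r_N\|^2\ge\frac14(1+c_2\delta^2)^N\|r_0\|^2$, after a total time at most $CR^{sN}$. Lemma \ref{lem:concat} now yields a trajectory with $\limsup_{t\to\infty} t^{-q}\|r(t)\|^2=\infty$ for any given $0\le q<\log(1+c_2\delta^2)/(s\log R)$. Since $\delta^2\ge\delta_0^2\rho$, we may take $q=c_0\rho$. \qed

\end{document}
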